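# An Optimal Projection Method for Convex Constrained Monotone Equations with Inexact Function Values in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract :** The hybrid spectral gradient projection method drives the residual of a convex constrained monotone equation to zero when the mapping is Lipschitz continuous, a solution exists and function values are exact. We allow function values with bias $\delta$ and variance $\sigma^2$, Hölder continuous monotone mappings on $\mathbb{R}^n$, and problems that are solvable only up to a residual $\delta$. For each fixed $n\ge2$ we determine, up to a constant factor, the worst-case number of evaluations needed to find a feasible point with a small residual $\varepsilon$, provided $\varepsilon$ exceeds a constant multiple of $n\delta$. For Lipschitz mappings this number has order $\varepsilon^{-4n/(n+1)}$ under unbiased noise, and order $\log(1/\varepsilon)+(\delta/\varepsilon^2)^{n-1}$ under deterministic errors. The upper bound is attained by a new derivative-free method, and the lower bound holds already on the nonnegative orthant. Only function evaluations are counted, and they may be taken outside the constraint set.

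**Keywords :** nonlinear monotone equations; projection method; inexact evaluations; global convergence; optimal complexity

**2010 Mathematics Subject Classification :** 90C30; 90C56; 90C60

## 1 Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb{R}^n$ is nonempty, closed and convex, and the continuous mapping $F:\mathbb{R}^n\to\mathbb{R}^n$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Such systems arise from convex optimization, saddle point problems and signal recovery. When $F$ comes from a simulation or from sampled data, its values carry systematic and random errors.

Most derivative-free methods for (1.1) use the hyperplane projection of Solodov and Svaiter [17]. Yu et al. [19] combined it with a spectral step in the constrained case. Awwal et al. [4] introduced the hybrid spectral gradient (HSG) method. Their main result [4, Theorem 3.3] is that $\liminf_k\|F(x_k)\|=0$ if $F$ is Lipschitz continuous and (1.1) is solvable. Gonçalves and Menezes [9] later gave a general framework for methods of this kind. Ibrahim et al. [12] and Hamiss et al. [10] proved convergence of related methods without Lipschitz continuity. For variational inequalities, the cutting plane methods of Nemirovski et al. [16] and Anagnostides et al. [2] depend logarithmically on the accuracy. These results do not give the cost of solving (1.1) from inaccurate values of $F$.

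For $\Omega=\mathbb{R}^n$, Lipschitz $F$ and unbiased noise, that cost is known. Up to logarithms, $\varepsilon^{-2}$ evaluations are necessary and sufficient for a residual $\varepsilon$; see Chen and Luo [5], and also Yoon and Loizou [18]. An unconstrained approximate zero can, however, be far from $\Omega$. The best guarantee known to us for a feasible point comes from the stochastic extragradient analysis of Juditsky et al. [14] and Diakonikolas et al. [6], which we adapt in Proposition 4.3(a). It needs order $\varepsilon^{-4}$ evaluations, and with a bias $\delta$ it guarantees only a residual of order $\sqrt\delta$.

We improve both bounds in every fixed dimension $n\ge2$ and show that the new bounds are optimal. Let $F$ be $\nu$-Hölder with constant $L$, and let its values have bias at most $\delta$ and variance at most $\sigma^2$. Suppose some feasible point within distance $R$ of the starting point has residual at most $\delta$. Put

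$$\rho=R\Big(\frac L\varepsilon\Big)^{1/\nu},\qquad m=1+\frac{\sigma^2}{\varepsilon^2},$$

$$\Phi=\log\rho+m\Big(\frac{\delta\rho}{\varepsilon}\Big)^{n-1}+m^{\frac2{n+1}}\Big(\frac{\sigma\rho}{\varepsilon}\Big)^{\frac{2(n-1)}{n+1}}. \tag{1.2}$$

If $\rho\ge2$ and $\delta$ is at most a small multiple of $\varepsilon/n$, our method finds a feasible point with residual at most $\varepsilon$ in $O(\Phi)$ evaluations, with probability at least $2/3$ (Theorem 3.5). For large $\rho$, every method needs a constant multiple of $\Phi$ evaluations on $\Omega=\mathbb{R}^n_+$, the constraint set of all the test problems in [4] (Theorem 4.2). The constants depend only on $n$ and $\nu$. For $\nu=1$ there are two notable cases.

- With $\delta=0$ and fixed $\sigma>0$, the complexity has order $\varepsilon^{-4n/(n+1)}$. The exponent lies strictly between $2$ and $4$.
- With $\sigma=0$, it has order $\log(LR/\varepsilon)+(LR\delta/\varepsilon^2)^{n-1}$, down to residuals of order $n\delta$.

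For $\delta=0$ we also obtain $\|F(x_k)\|\to0$ almost surely, without knowledge of $L$ or $R$ (Corollary 3.6). Thus the conclusion of [4, Theorem 3.3] holds, for a different method, under weaker assumptions and with a rate. The term $\log\rho$ is the familiar cutting plane bound. Our contribution lies in the other two terms of (1.2).

Section 2 describes the method and Section 3 proves the upper bound. Section 4 gives test problems that establish the lower bound, and treats large dimensions.

## 2 Motivation and proposed method

Let $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}$ for the closed unit ball, and $e_1,\dots,e_n$ for the coordinate vectors. The projection $P_X$ onto a nonempty closed convex set $X$ is nonexpansive. We use three further classical facts.

1. (John [13]) For a convex body $K$, the inscribed ellipsoid of largest volume, written $c+T\mathbb{B}$ with $T$ symmetric positive definite, satisfies $K\subset c+nT\mathbb{B}$.
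2. (Minty [15]) If $F$ is continuous and monotone on $\mathbb{R}^n$ and $u>0$, then $(I+uF)^{-1}$ is single valued, everywhere defined and nonexpansive.
3. (Hartman and Stampacchia [11]) If $G$ is continuous on a nonempty compact convex set $\Sigma$, there is $\bar x\in\Sigma$ with $\langle G(\bar x),\bar x-w\rangle\le0$ for all $w\in\Sigma$.

With $c,T$ as in the first fact, define

$$D(K)=\operatorname{conv}\{c\pm\tfrac12Te_i:1\le i\le n\}.$$

This set is symmetric about $c$, and $c+\frac1{2\sqrt n}T\mathbb{B}\subset D(K)\subset K$.

The HSG method separates its iterate from the solutions by a hyperplane with normal $F(z)$, where $z$ is a trial point. For Lipschitz $F$ and residual $\varepsilon$, the margin of separation is of order $\varepsilon^2/L$. An error $\eta$ in $F(z)$ perturbs the separating inequality by about $\eta R$. Separation alone therefore asks for errors of order $\varepsilon^2$.

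Our method stops separating earlier, with a convex body $K$ that contains a solution. It then looks for an approximate zero near the center of $K$, ignoring the constraint. We show that if this does not produce an approximate zero in $K$, then there is one on the boundary of $K$. That boundary has dimension $n-1$ and can be searched with evaluations of low accuracy.

We are given $x_0\in\Omega$ and constants $L,R>0$, $\nu\in(0,1]$, $\delta,\sigma\ge0$ such that the following hold.

**(Ai).** $F$ is monotone on $\mathbb{R}^n$, and $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathbb{R}^n$.

**(Aii).** There is $x^*\in\Omega$ with $\|x^*-x_0\|\le R$ and $\|F(x^*)\|\le\delta$.

**(Aiii).** An evaluation at $x\in\mathbb{R}^n$ returns a fresh independent sample $Y$ from a distribution depending only on $x$. Its mean $\bar F(x)$ satisfies $\|\bar F(x)-F(x)\|\le\delta$, and $\mathbb{E}\|Y-\bar F(x)\|^2\le\sigma^2$.

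The mean $\bar F$ need not be monotone or continuous. The setting of [4] is $\nu=1$, $\delta=\sigma=0$; the proof there also uses monotonicity at trial points outside $\Omega$.

**Normalization.** Translate $x_0$ to $0$. For a unit $\tau>0$, put $\ell=(\tau/L)^{1/\nu}$. Replace $\Omega$ by $\Omega/\ell$ and $F$ by $x\mapsto(F(\ell x)-F(x^*))/\tau$, and rescale $x^*$ accordingly. An evaluation of the new mapping at $x$ is an original evaluation at $\ell x$ divided by $\tau$, so the unknown shift becomes part of the bias. With

$$r=R/\ell,\qquad b=2\delta/\tau,\qquad s=\sigma/\tau,$$

the new mapping is continuous and monotone, its evaluations have bias at most $b$ and variance at most $s^2$, and

$$F(x^*)=0,\quad x^*\in\Omega\cap r\mathbb{B},\qquad \|F(x)-F(y)\|\le1\ \text{ if }\ \|x-y\|\le1. \tag{2.1}$$

The algorithm and Lemmas 3.1–3.4 are stated in these units, assuming $r\ge1$ and $b\le1/4$.

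**Sampling routines.** Let $\mathrm{Est}(x,\eta,\beta)$ be the average of $1+\lfloor4s^2/(\eta^2\beta)\rfloor$ evaluations at $x$. If $b\le\eta/2$, then by Chebyshev's inequality it lies within $\eta$ of $F(x)$ with probability at least $1-\beta$.

The routine $\mathrm{Select}(S,\varphi,\beta)$ is the median elimination of Even-Dar et al. [8]. Here $S$ is a finite set, and $\varphi_x:\mathbb{R}^n\to\mathbb{R}$ is a $1$-Lipschitz score for each $x\in S$. In round $t=1,2,\dots$, it averages $1+\lfloor512s^2t^6/\beta\rfloor$ new evaluations at each remaining point $x$ and applies $\varphi_x$ to the average. It keeps the half of the points with the lowest scores, rounded up, and stops when one point remains.

Finally, put $I_n=1+\lfloor n(8n)^n\log(240n^{5/2})\rfloor$.

**Algorithm 1**

**Step 0.** Set

$$u=\max\Big\{2,\ 8br,\ \Big(\frac{s^2r^2}{1+s^2}\Big)^{\frac1{n+1}}\Big\},\qquad K=(\Omega\cap r\mathbb{B})+\mathbb{B}.$$

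Let $j_0$ be the least positive integer with $2^{j_0}u\ge25r^2$.

**Step 1.** For the levels $j=j_0-1,\dots,0$, set $g=2^ju$, $\eta=g/(4r)$ and $\beta=2^{-j}/(72nI_n)$. At each level, make at most $I_n$ passes of the following kind.

Compute $c,T$ for the current $K$. For each of the $2n$ points $z=c\pm\frac12Te_i$, compute

$$p=\mathrm{Est}(z,\eta,\beta),\qquad z^+=z-p/\|p\|,\qquad v=\mathrm{Est}(z^+,\eta,\beta),$$

where $p/\|p\|$ means $e_1$ if $p=0$. If $\|Tv\|\le16g$ for all $2n$ points, end the level. Otherwise take one $z$ with $\|Tv\|>16g$ and set

$$K:=\{x\in K:\langle v,x-z\rangle\le4g\}. \tag{2.2}$$

After the last level, $K,c,T$ denote the final body and its ellipsoid.

**Step 2.** Let $G(x)=F(x)+(x-c)/u$, $y=c$ and $h=9\sqrt n\,u$. For rounds $t=1,2,\dots$, set $\beta=1/(36nt^2)$ and proceed as follows.

(a) If $h\le1/\sqrt n$, set $\hat x=y$ and go to Step 3.

(b) For $i=1,\dots,n$, let $\Sigma_i=\{x:x_i=y_i,\ \|x-y\|_\infty\le2h\}$. Divide each side of this box into $\lceil4\sqrt n\,h\rceil$ equal parts, and let $\Gamma_i$ be the resulting grid, endpoints included. Compute $x=\mathrm{Select}(\Gamma_i,\varphi,\beta)$ with

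$$\varphi_x(p)=\frac1{4\sqrt n\,h}\max_{w\in\Sigma_i}\Big\langle p+\frac{x-c}u,\ x-w\Big\rangle .$$

Let $q_i$ be the $i$th coordinate of $\mathrm{Est}(x,1,\beta)+(x-c)/u$. If $|q_i|\le24\sqrt n+1$, set $\hat x=x$ and go to Step 3.

(c) Replace every $y_i$ by $y_i-\frac h4\operatorname{sign}q_i$, and then $h$ by $3h/4$.

**Step 3.** Choose $S_0\subset\partial K$ as in Remark 2.1, so that for every $x'\in\partial K$ there is $z\in S_0$ with

$$\|T^{-1}(z-x')\|\le\frac1{2\sqrt n\,u}. \tag{2.3}$$

Let $S=\{(1-1/u)z+c/u:z\in S_0\}$. Apply Select to $S\cup(\{\hat x\}\cap K)$ with $\varphi_x(p)=\|p\|$ and $\beta=1/9$. Return the projection of the selected point onto $\Omega$.

**Remark 2.1.** *One can take $|S_0|\le C_nu^{n-1}$, with $C_n$ depending only on $n$, by a device of Dudley [7]. The body $T^{-1}(K-c)$ lies in $n\mathbb{B}$. The projection onto it is nonexpansive and maps the sphere of radius $n+1$ onto its boundary. It therefore suffices to project a $1/(2\sqrt n\,u)$-net of that sphere.*

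**Remark 2.2.** *The algorithm is well defined whatever the evaluations return. Indeed, (2.2) keeps a neighbourhood of the interior point $z$, so $K$ is always a convex body.*

**Remark 2.3.** *The use of the trial point $z^+$ follows [17]; it was brought into a cutting plane method in [2]. Cutting at geometrically increasing accuracy appears in stochastic convex optimization [1]. We count only evaluations of $F$, and our constants grow at least exponentially with $n$. Unlike HSG, Algorithm 1 is not intended for large-scale computation.*

## 3 Convergence Analysis

We begin with the guarantee for Select, following the argument of [8].

**Lemma 3.1.** *The routine $\mathrm{Select}(S,\varphi,\beta)$ uses $O(|S|(1+s^2/\beta))$ evaluations. With probability at least $1-\beta$, its output $x$ satisfies*

$$\varphi_x(F(x))\le\min_{z\in S}\varphi_z(F(z))+1. \tag{3.1}$$

*Proof.* At most $2^{2-t}|S|$ points take part in round $t$, which gives the count.

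Call $\varphi_x(\bar F(x))$ the mean score of $x$. Call an average in round $t$ accurate if it lies within $1/(8t^2)$ of $\bar F(x)$. Each average is inaccurate with probability at most $\beta/(8t^2)$. Fix a remaining point of least mean score. By Markov's inequality, outside an event of probability $3\beta/(8t^2)$, its average is accurate and fewer than half of all the averages are inaccurate.

In that case either this point is kept, or some kept point has an accurate average and no larger empirical score. So the least mean score rises by at most $1/(4t^2)$. Over all rounds, the rise is less than $1/2$ and the failure probability is less than $\beta$. Passing from $\bar F$ to $F$ adds at most $2b\le1/2$. □

Let $\mathcal{E}$ be the event that every call of Est achieves its stated accuracy and every call of Select satisfies (3.1). The condition $b\le\eta/2$ holds in all calls of Est, because $u\ge8br$ and $b\le1/4$. Each guarantee holds conditionally on the past, so

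$$\mathbb{P}(\mathcal{E}^c)\le\sum_{j\ge0}\frac{4nI_n2^{-j}}{72nI_n}+\sum_{t\ge1}\frac{2n}{36nt^2}+\frac19\le\frac13. \tag{3.2}$$

**Lemma 3.2.** *On $\mathcal{E}$, the body $K$ produced by Step 1 contains $x^*+\mathbb{B}$, and with $g=u$,*

$$\langle F(x),w-x\rangle\le60ng+\|F(x)\|\qquad\text{for all }w\in D(K),\ x\in K+\mathbb{B}. \tag{3.3}$$

*Proof.* We prove both assertions at the end of each level, with that level's $g$.

The initial body contains $x^*+\mathbb{B}$. For $x\in K+\mathbb{B}$ and $w\in K$, (2.1) gives $\|F(x)\|\le1+\|x-x^*\|\le5r$, and also $\|w-x\|\le5r$. Hence the initial body satisfies (3.3) with $g=2^{j_0}u$.

Now consider a level with parameter $g$. Assume that its starting body $K'$ contains $x^*+\mathbb{B}$ and satisfies (3.3) with $2g$ in place of $g$.

*Points that survive the cuts.* We have $\|F(z^+)-p\|\le1+\eta$. Since $g\ge2$ and $\eta\le g/4$,

$$\langle F(z^+),z^+-z\rangle\le-\|p\|+1+\eta\le-\|F(z^+)\|+2g.$$

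The diameter of $K$ is at most $4r$. Therefore every $x\in K$ satisfies

$$\langle v,x-z\rangle\le\langle F(z^+),x-z^+\rangle-\|F(z^+)\|+3g.$$

So $x$ survives (2.2) whenever

$$\langle F(z^+),x-z^+\rangle\le g+\|F(z^+)\|. \tag{3.4}$$

Monotonicity gives $\langle F(z^+),x^*-z^+\rangle\le0$, so (3.4) holds on $x^*+\mathbb{B}$. Put $\theta=1/(120n)$. Since $z^+\in K'+\mathbb{B}$, the induction hypothesis shows that (3.4) also holds on the set $(1-\theta)x^*+\theta D(K')\subset K'$. Both sets stay in $K$ throughout the level. In particular,

$$\operatorname{vol}K\ge\theta^n\operatorname{vol}D(K')\ge(240n^{5/2})^{-n}\operatorname{vol}K'. \tag{3.5}$$

*The number of cuts.* Suppose a cut is made. If $\|\xi\|\le1$ and $\langle Tv,\xi\rangle>\frac34\|Tv\|$, then

$$\langle v,c+T\xi-z\rangle>\tfrac14\|Tv\|>4g,$$

so $c+T\xi$ is removed. The set of such $\xi$ contains an open ball of radius $1/8$. Each cut therefore removes at least the fraction $(8n)^{-n}$ of the volume of $K$. By (3.5) there are fewer than $I_n$ cuts, and the level ends with a pass in which $\|Tv\|\le16g$ at all $2n$ points.

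*The last pass.* The ellipsoid $c+nT\mathbb{B}$ contains a unit ball. Comparing widths in the direction $v$ gives $\|v\|\le n\|Tv\|\le16ng$. Let $x\in K+\mathbb{B}$, and choose $\tilde x\in K$ with $\|x-\tilde x\|\le1$. By monotonicity,

$$\begin{aligned}\langle F(x),z-x\rangle-\|F(x)\|&\le\langle F(x),z^+-x\rangle\le\langle F(z^+),z^+-x\rangle\\&\le\langle v,z-\tilde x\rangle+2\|v\|+\eta(4r+2)\\&\le16(n+\tfrac12)g+32ng+\tfrac32g\le60ng.\end{aligned}$$

This proves (3.3) at the vertices of $D(K)$, and hence on $D(K)$. □

Write $J=(I+uF)^{-1}$. The point $x^\circ=J(c)$ is the zero of the monotone mapping $G$ in Step 2.

**Lemma 3.3.** *On $\mathcal{E}$, if $\|x^\circ-c\|\le9\sqrt n\,u$, then $\|G(\hat x)\|\le64\sqrt n$.*

*Proof.* By (2.1), $G$ changes by at most $2$ between points at distance at most $1$. We show that $\|x^\circ-y\|_\infty\le h$ at the start of every round. This holds initially, and it gives $\|G(\hat x)\|\le2$ if Step 2 ends in (a).

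Assume it holds in the current round, and fix $i$. Choose $\bar x\in\Sigma_i$ with $\langle G(\bar x),\bar x-w\rangle\le0$ for all $w\in\Sigma_i$, and let $z\in\Gamma_i$ be a nearest grid point. Then $\|z-\bar x\|\le1$. For each $l\ne i$, either $\bar x_l$ is an endpoint of its interval and $z_l=\bar x_l$, or $G_l(\bar x)=0$. Thus $\langle G(\bar x),z-\bar x\rangle=0$, and so $\langle G(\bar x),z-w\rangle\le0$ on $\Sigma_i$. The diameter of $\Sigma_i$ is at most $4\sqrt n\,h$, so the scores are $1$-Lipschitz and $\varphi_z(F(z))\le2$.

By (3.1), the selected point $x$ has score at most $3$. Put $p=G(x)$ and $p'=p-p_ie_i$. The bound on the score reads

$$\langle p,x-y\rangle+2h\|p'\|_1\le12\sqrt n\,h.$$

We also have $\langle p,x-x^\circ\rangle\ge0$ and $\langle p',y-x^\circ\rangle\le h\|p'\|_1$. Combining these three inequalities gives

$$p_i(x_i^\circ-y_i)+h\|p'\|_1\le12\sqrt n\,h. \tag{3.6}$$

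If $|q_i|\le24\sqrt n+1$, then $|p_i|\le24\sqrt n+2$. In this case (3.6) gives $\|p\|\le2|p_i|+12\sqrt n\le64\sqrt n$, as required.

Otherwise $|p_i|>24\sqrt n$, and $p_i$ has the sign of $q_i$. Then (3.6) shows that $(x_i^\circ-y_i)\operatorname{sign}q_i\in[-h,h/2]$. If this happens for every $i$, the update (c) preserves $\|x^\circ-y\|_\infty\le h$. □

The next lemma is the main step. It explains why a search along the boundary of $K$ is enough.

**Lemma 3.4.** *Suppose $\mathcal{E}$ holds. Let $a\ge0$, $\|\hat c-c\|\le au$ and $A=a+9\sqrt n$. Then at least one of the following is true.*

*(i) $J(\hat c)\in K$ and $\|F(J(\hat c))\|\le A$.*

*(ii) Some $x\in S$ satisfies $\|F(x)\|\le240n+4A(a+1)+3$.*

*Proof.* Consider the continuous path

$$x(t)=J\big((1-t)x^*+t\hat c\big),\qquad0\le t\le1,$$

which starts at $x^*\in K$. At $x=x(t)$ we have $uF(x)=(1-t)(x^*-x)+t(\hat c-x)$. Take the inner product with $F(x)$ and use $\langle F(x),x^*-x\rangle\le0$. This gives $u\|F(x)\|^2\le t\langle F(x),\hat c-x\rangle$, and hence

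$$0\le u\|F(x)\|^2\le\langle F(x),\hat c-x\rangle. \tag{3.7}$$

If this point lies in $K$, then (3.3) with $w=c$ bounds the right side of (3.7) by $60nu+(1+au)\|F(x)\|$. Solving the quadratic inequality and using (3.7) again, we find that every point of the path in $K$ satisfies

$$\|F(x)\|\le A,\qquad\langle F(x),c-x\rangle\ge-aAu. \tag{3.8}$$

If $x(1)\in K$, this proves (i).

Otherwise the path contains a point $x'\in\partial K$. Take $z\in S_0$ as in (2.3), and put $w=c+(u-1)(z-x')$. Then $w\in D(K)$, and

$$x:=(1-\tfrac1u)z+\tfrac1uc=(1-\tfrac1u)x'+\tfrac1uw$$

belongs to $S$. Since $2c-w\in D(K)$, (3.3) and (3.8) give

$$\langle F(x'),x'-w\rangle=\langle F(x'),2c-w-x'\rangle-2\langle F(x'),c-x'\rangle\le60nu+A+2aAu. \tag{3.9}$$

Let $\alpha=\|F(x)\|$, which we may assume positive, and put $y=x-F(x)/\alpha\in K+\mathbb{B}$. By (2.1), $\|F(y)\|\le\alpha+1$ and

$$\alpha-1\le\langle F(y),x-y\rangle=(1-\tfrac1u)\langle F(y),x'-y\rangle+\tfrac1u\langle F(y),w-y\rangle. \tag{3.10}$$

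For the first term, monotonicity and (3.9) give

$$\begin{aligned}\langle F(y),x'-y\rangle&\le\langle F(x'),x'-y\rangle\\&=\tfrac1u\langle F(x'),x'-w\rangle+\langle F(x'),x-y\rangle\le60n+2A(a+1).\end{aligned}$$

By (3.3) and $u\ge2$, the second term of (3.10) is at most $60n+(\alpha+1)/2$. Substituting both bounds in (3.10) proves (ii). □

We now return to the original units and state the main theorem.

**Theorem 3.5.** *Let $n\ge2$ and let (Ai)–(Aiii) hold. Let $\varepsilon>0$ satisfy $\rho\ge2$ and $\delta\le\varepsilon/(2\cdot10^5n)$. Run Algorithm 1 with the unit $\tau=\varepsilon/(2\cdot10^4n)$. It uses at most $C\Phi$ evaluations, where $\Phi$ is given by (1.2) and $C$ depends only on $n$ and $\nu$. Its output $x$ lies in $\Omega$, and*

$$\mathbb{P}\big(\|F(x)\|\le\varepsilon\big)\ge\tfrac23.$$

*If $\sigma=0$, the algorithm is deterministic and always succeeds.*

*Proof.* The hypotheses give $r\ge1$ and $b\le1/4$. We work in normalized units.

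*Accuracy.* Suppose $\mathcal{E}$ holds. We claim that some candidate in Step 3 has residual at most $19220n+3$. Apply Lemma 3.4 with $\hat c=c$ and $a=0$. In case (ii) the claim holds. In case (i),

$$\|x^\circ-c\|=u\|F(x^\circ)\|\le9\sqrt n\,u,$$

so Lemma 3.3 gives $\|G(\hat x)\|\le64\sqrt n$. Now $\hat x=J(\hat c)$ for $\hat c=c+uG(\hat x)$. Apply Lemma 3.4 again, with $a=64\sqrt n$ and $A=73\sqrt n$. Either $\hat x\in K$ has residual at most $73\sqrt n$, or some point of $S$ has residual at most $240n+4\cdot73\cdot65\,n+3$. This proves the claim.

Selection adds at most $1$ to the residual. All candidates lie in $K\subset\Omega+\mathbb{B}$, so the final projection adds at most $1$ more. In the original units the residual is at most $(19220n+5)\tau+\delta\le\varepsilon$. By (3.2), $\mathcal{E}$ has probability at least $2/3$, and it always holds when $\sigma=0$.

*Cost.* Implied constants depend only on $n$. Level $j$ of Step 1 uses $O(1+2^{-j}s^2r^2/u^2)$ evaluations, and $j_0=O(\log2r)$. By the choice of $u$, Step 1 costs

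$$O\big(\log2r+s^2r^2/u^2\big)=O\big(\log2r+(1+s^2)u^{n-1}\big).$$

In round $t$ of Step 2 we have $h=9\sqrt n\,u(3/4)^{t-1}$, and each grid used has at most $(6\sqrt n\,h)^{n-1}$ points. By Lemma 3.1, Step 2 costs

$$O\Big((1+s^2)u^{n-1}\sum_{t\ge1}t^2(3/4)^{(n-1)(t-1)}\Big)=O\big((1+s^2)u^{n-1}\big).$$

Step 3 obeys the same bound, by Remark 2.1.

Put $Q=(1+s^2)^{2/(n+1)}(sr)^{2(n-1)/(n+1)}$. Since $r\ge1$, we have $s^2\le Q$. Inserting the value of $u$, the total cost is

$$O\big(\log2r+(1+s^2)(br)^{n-1}+Q\big). \tag{3.11}$$

Finally, $r,b,s$ equal $\rho,\delta/\varepsilon,\sigma/\varepsilon$ up to factors depending only on $n$ and $\nu$. So (3.11) is at most $C\Phi$. □

**Corollary 3.6.** *Let $n\ge2$ and let (Ai)–(Aiii) hold with $\delta=0$. Without knowing $L$ or $R$, one can generate $x_k\in\Omega$ such that, almost surely, $\|F(x_k)\|\le2^{1-k}$ for all large $k$. In particular,*

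$$\lim_{k\to\infty}\|F(x_k)\|=0\quad\text{almost surely}.$$

*For fixed $n,\nu,\sigma$, the first $k$ points cost $k^{O(1)}2^{\gamma k}$ evaluations, where $\gamma=2+\frac{2(n-1)}{\nu(n+1)}$. If $\sigma=0$, they cost $O(k^3)$ evaluations.*

*Proof.* At stage $k$, make $k$ independent runs of Algorithm 1 with $\varepsilon=2^{-k}$ and with $k$ in place of both $L$ and $R$. Choose $x_k$ among the outputs by Select, using the norm as score, $2^{-k}$ as the unit of residual and $\beta=k^{-2}$.

For $k\ge\max\{L,R\}$, Theorem 3.5 and Lemma 3.1 give

$$\mathbb{P}\big(\|F(x_k)\|>2^{1-k}\big)\le3^{-k}+k^{-2}.$$

The Borel–Cantelli lemma gives the first assertion. Stage $k$ uses $O(k\Phi+\sigma^2k^34^k)$ evaluations, with $\rho=k(k2^k)^{1/\nu}$ in (1.2). Summing over the stages gives the counts. □

## 4 Worst-Case Test Problems

This section compares Algorithm 1 with all possible methods. A method may be randomized, may know all the constants, and may evaluate $F$ anywhere. We call it *successful with $N$ evaluations* if, for every mapping and every evaluation model satisfying (Ai)–(Aiii), it uses at most $N$ evaluations and returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ with probability at least $2/3$.

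Take $\Omega=\mathbb{R}^n_+$ and $x_0=0$. For the lower bounds we measure residuals in the unit $2\varepsilon$ and lengths in the unit $(6\varepsilon/L)^{1/\nu}$. The radius, bias and noise level become

$$r=6^{-1/\nu}\rho,\qquad b=\delta/(2\varepsilon),\qquad s=\sigma/(2\varepsilon),$$

and the target residual becomes $1/2$. Since $\min\{t,3\}\le3t^\nu$ for $t\ge0$, every monotone $1$-Lipschitz mapping bounded by $\sqrt2$ satisfies (Ai) in the original units. Write $\psi(t)=\max\{-1,\min\{1,t\}\}$.

**Problem 1.** For $\theta\in\{0,2,4,\dots\}\cap[0,r]$, let

$$F(x)=\psi(x_1-\theta)e_1.$$

**Problem 2.** Write $x=(\xi,y)\in\mathbb{R}^{n-1}\times\mathbb{R}$. For $0<a\le1$ and $\theta\in\mathbb{R}^{n-1}_+$ with $\|\theta\|\le r$, let

$$k_\theta(x)=a\|\xi-\theta\|+|y+2|,\qquad f_\theta=\max\{k_\theta,2\},\qquad F_\theta(x)=x-\operatorname{prox}_{f_\theta}(x).$$

Here $\operatorname{prox}_f(x)$ is the minimizer of $f(\cdot)+\frac12\|\cdot-x\|^2$.

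The function $f_\theta$ is convex and $\sqrt2$-Lipschitz, and $F_\theta$ is the gradient of its Moreau envelope. So $F_\theta$ is monotone, $1$-Lipschitz and bounded by $\sqrt2$. It vanishes at $(\theta,0)\in\Omega$, because that point minimizes $f_\theta$.

Let $Z_\theta=\{x:\|\xi-\theta\|<3/a\}$ and $H(x)=\psi(y+2)e_n$. If $x\notin Z_\theta$, the first block of $\operatorname{prox}_{k_\theta}(x)$ is at distance at least $3/a-a\ge2/a$ from $\theta$. Hence $f_\theta=k_\theta$ at that point. Since $f_\theta\ge k_\theta$ everywhere, the point is also $\operatorname{prox}_{f_\theta}(x)$. Therefore

$$F_\theta(x)=H(x)+\Big(a\frac{\xi-\theta}{\|\xi-\theta\|},\,0\Big)\qquad\text{for }x\notin Z_\theta. \tag{4.1}$$

In particular, $\|F_\theta\|\ge1$ on $\Omega\setminus Z_\theta$. We also have $\|F_\theta-H\|\le3$ everywhere.

**Lemma 4.1.** *Let $0<a\le1$ and $M=(ar/12)^{n-1}\ge2$. Suppose a method is successful with $N$ evaluations.*

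*(i) If $a\le b$, then $N\ge(1+s^2)M/54$.*

*(ii) If $s>0$, then $N\ge\frac1{12}\min\{(1+s^2)M/9,\ s^2/a^2\}$, even when $b=0$.*

*Proof.* Let $\Theta$ be a maximal $6/a$-separated subset of $\{\theta\in\mathbb{R}^{n-1}_+:\|\theta\|\le r\}$. Comparing volumes gives $|\Theta|\ge M$. The sets $Z_\theta$, $\theta\in\Theta$, are disjoint.

For (i), take the mean $\bar F_\theta$ equal to $F_\theta$ on $Z_\theta$ and to $H$ elsewhere. By (4.1), its bias is at most $a\le b$. For (ii), take $\bar F_\theta=F_\theta$.

As in Arjevani et al. [3], we use noise that reveals information only rarely. Put $\Delta=\bar F_\theta(x)-H(x)$ and

$$p_\theta(x)=\frac{\|\Delta\|^2}{\|\Delta\|^2+s^2},$$

with $p_\theta(x)=0$ if $\Delta=0$. An evaluation returns $H(x)+\Delta/p_\theta(x)$ with probability $p_\theta(x)$, and $H(x)$ otherwise. Its mean is $\bar F_\theta(x)$ and its variance is at most $s^2$. On $Z_\theta$ we have $p_\theta\le9/(1+s^2)$. Outside $Z_\theta$ we have $p_\theta\le\chi$, where $\chi=0$ in (i) and $\chi=a^2/s^2$ in (ii).

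Fix the internal randomness of the method and answer all its evaluations by $H$. This determines at most $N$ evaluation points $z_k$ and an output, none of which depends on $\theta$. On the problem with parameter $\theta$, the run departs from this one with probability at most $\sum_kp_\theta(z_k)$. If it does not depart, it succeeds only when the output lies in $Z_\theta$.

Each point lies in at most one $Z_\theta$. Averaging over $\theta\in\Theta$ and then over the internal randomness gives

$$\frac23\le\frac1M+N\Big(\frac9{(1+s^2)M}+\chi\Big).$$

Both assertions follow because $M\ge2$. □

**Theorem 4.2.** *Let $n\ge2$, $\Omega=\mathbb{R}^n_+$, $x_0=0$ and $\delta\le\varepsilon$. There are $c_0,\rho_0>0$, depending only on $n$ and $\nu$, such that if $\rho\ge\rho_0$, then every method that is successful with $N$ evaluations has*

$$N\ge c_0\Phi.$$

*This remains true if $F$ is known to be the gradient of a convex function with an exact zero in $\Omega$.*

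*Proof.* Both test problems consist of such gradients. It suffices to bound $N$ below by a constant multiple of each of the three terms in (3.11), with the present $r,b,s$ and with $r$ large.

*The logarithmic term.* Use Problem 1 with exact values. There are at least $r/2$ values of $\theta$. The slabs $|x_1-\theta|<1$ are disjoint, and a successful output must lie in the slab of $\theta$. Until an evaluation falls in that slab, every answer is $\pm e_1$. For fixed internal randomness, the binary tree of these answers contains fewer than $2^{N+1}$ evaluation points and outputs. So the method succeeds for fewer than $2^{N+1}$ values of $\theta$. Averaging gives $2^{N+1}\ge r/3$.

*The term $Q$.* Put $u_0=(s^2r^2/(1+s^2))^{1/(n+1)}\le r$, so that $Q=(1+s^2)u_0^{n-1}$. If $u_0\ge24$, apply Lemma 4.1(ii) with $a=u_0/r$. Since $s^2/a^2=Q$, it gives $N\ge Q/(108\cdot12^{n-1})$.

If $u_0<24$ and $r$ is large, then $s<1$, because $s\ge1$ would give $u_0^{n+1}\ge r^2/2$. In that case $Q$ is bounded in terms of $n$, and the logarithmic bound covers it.

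*The bias term.* If $br\ge24$, apply Lemma 4.1(i) with $a=b$. Otherwise $(1+s^2)(br)^{n-1}\le24^{n-1}(1+Q)$, which the previous two bounds cover. □

Lemma 4.1 has absolute constants, so it also describes large dimensions. Part (a) below is the usual stochastic extragradient argument [6, 14], included for comparison.

**Proposition 4.3.** *Let $n\ge2$, $\nu=1$ and $LR\ge144\varepsilon$. The constants below are absolute.*

*(a) For any $\Omega$, if $\delta\le\varepsilon^2/(882LR)$, there is a method that is successful with $O(L^2R^2/\varepsilon^2+\sigma^2L^2R^2/\varepsilon^4)$ evaluations.*

*(b) For $\Omega=\mathbb{R}^n_+$ and $x_0=0$, every successful method needs at least a constant multiple of $\min\{2^n,\sigma^2L^2R^2/\varepsilon^4\}$ evaluations. If $\delta\ge288\varepsilon^2/(LR)$, it needs at least $2^n/108$ evaluations, even when $\sigma=0$.*

*Proof.* (a) Use the normalization of Section 2 with $\tau=\varepsilon/21$. Then $F$ is $1$-Lipschitz, $r\ge1$ and $b\le1/r$. Starting from $x_0=0$, iterate

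$$z_k=x_k-\tfrac12p_k,\qquad x_{k+1}=P_{\Omega\cap r\mathbb{B}}\big(x_k-\tfrac1{54}v_k\big).$$

Here $p_k$ and $v_k$ are averages of $1+\lfloor s^2\rfloor$ evaluations at $x_k$ and $z_k$, so each has mean square error at most $2$.

We have $\|F(z_k)-p_k\|\le\frac12\|p_k\|+\|p_k-F(x_k)\|$. It follows that

$$\mathbb{E}\langle F(z_k),p_k\rangle\ge\tfrac14\mathbb{E}\|p_k\|^2-2,\qquad\mathbb{E}\|v_k\|^2\le\tfrac{27}4\mathbb{E}\|p_k\|^2+12.$$

Monotonicity and $b\|x_k-x^*\|\le2$ give $\mathbb{E}\langle v_k,x_k-x^*\rangle\ge\frac18\mathbb{E}\|p_k\|^2-3$. Since the projection is nonexpansive,

$$\mathbb{E}\|x_{k+1}-x^*\|^2\le\mathbb{E}\|x_k-x^*\|^2-\tfrac1{54}\big(\tfrac18\mathbb{E}\|p_k\|^2-7\big).$$

Sum this over $0\le k<\lceil54r^2\rceil$ and return $x_k$ for a uniformly random $k$ in that range. Then $\mathbb{E}\|p_k\|^2\le64$, and so $\mathbb{E}\|F(x_k)\|^2\le100$. With probability at least $3/4$, the residual in the original units is at most $20\tau+\delta\le\varepsilon$. The number of evaluations is $O(r^2(1+s^2))$.

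(b) In the units of Lemma 4.1, $r=LR/(6\varepsilon)\ge24$. Take $a=24/r$, so that $M=2^{n-1}$. Part (ii) of that lemma gives the first bound. The condition on $\delta$ is exactly $a\le b$, so part (i) gives the second. □

## 5 Conclusions

We have extended the residual convergence proved in [4], by means of a different method, to Hölder continuous monotone mappings with noisy values. For fixed $n\ge2$ and small target residuals above a constant multiple of $n\delta$, the worst-case number of evaluations has order (1.2), and the nonnegative orthant is a worst-case constraint set. For Lipschitz mappings with unbiased noise, the constraint raises the optimal exponent from $2$ to $4n/(n+1)$. Uniformly in the dimension, the optimal exponent is $4$, and residuals below a constant multiple of $\sqrt{LR\delta}$ cost exponentially many evaluations. We have not determined the best dependence of the constants on $n$, or whether curved constraint sets such as balls admit a smaller exponent.

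## References

[1] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 23(1):213–240, 2013.

[2] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[4] A. M. Awwal, P. Kumam, A. B. Abubakar, A. Wakili, and N. Pakkaranang. A new hybrid spectral gradient projection method for monotone system equations with convex constraints. *Thai Journal of Mathematics*, Special Issue (ACFPTO2018):125–147, 2018.

[5] L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, 25, 2024.

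[6] J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In *Proceedings of AISTATS*, 2021.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[8] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[9] M. L. N. Gonçalves and T. C. Menezes. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, Optimization Online, 2021.

[10] K. Hamiss, M. Alshahrani, and M. N. Syed. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570, 2026.

[11] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.

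[12] A. H. Ibrahim, P. Kumam, A. B. Abubakar, and J. Abubakar. A derivative-free projection method for nonlinear equations with non-Lipschitz operator: Application to LASSO problem. *Mathematical Methods in the Applied Sciences*, 2023.

[13] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

[14] A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 1(1):17–58, 2011.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1):52–78, 2010.

[17] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Springer, 1998.

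[18] T. Yoon and N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033, 2026.

[19] Z. Yu, J. Lin, J. Sun, Y. Xiao, L. Liu, and Z. Li. Spectral gradient projection method for monotone nonlinear equations with convex constraints. *Applied Numerical Mathematics*, 59(10):2416–2423, 2009.
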